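# Federated Optimization at the Conjugate Gradient Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Communication bounds under Hessian similarity are stated through one constant $\delta_A$, the disagreement between clients in the worst direction. In terms of this constant, the accelerated rate $\sqrt{\delta_A/\mu}$ is optimal.

We show that the number of rounds is determined by the whole spectrum of the disagreement. Suppose the Hessian differences are bounded by a matrix with eigenvalues $\delta_1\ge\delta_2\ge\cdots$, and let $k^\star$ be the largest $k$ with $\delta_k\ge\mu k^2$. We give (i) a method, FedCut, that needs $\tilde O((1+k^\star)\log(1/\varepsilon))$ rounds, exchanges only vectors, and knows nothing about the matrix. This is the behavior of conjugate gradients on quadratics, obtained here for general convex functions with no bound on third derivatives. We deduce (ii) that linear models such as logistic regression can be trained in $O(\kappa^{1/3}\log(1/\varepsilon))$ rounds under any partition of the data, where acceleration gives $O(\kappa^{1/2}\log(1/\varepsilon))$. We prove (iii) oracle lower bounds of order $k^\star$ and $\kappa^{1/3}$.

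| Method | $\delta_A$-AHD | Dissimilarity $\delta$ outside $k$ directions | Linear models, any partition |
|---|---|---|---|
| DANE+, FedRed (Jiang et al., 2024a) | $\delta_A/\mu$ | $\delta_A/\mu$ | $\kappa$ |
| Acc-S-DANE (Jiang et al., 2024b) | $\sqrt{\delta_A/\mu}$ | $\sqrt{\delta_A/\mu}$ | $\kappa^{1/2}$ |
| FedCut (**this work**) | $\sqrt{\delta_A/\mu}$ | $\sqrt{\delta/\mu}+\tilde O(k)$ | $\kappa^{1/3}$ |

*Table 1: Order of the number of rounds needed to halve the error of a $\mu$-strongly convex problem. In the last column, $\kappa=\tau/\mu$ for $\tau$-smooth losses and features of norm at most one.*

## 1 Introduction

Federated methods spend local computation to save communication rounds, and the saving depends on how similar the clients are. Jiang et al. (2024a) showed that the regularized drift correction in DANE (Shamir et al., 2014) needs $O(\frac{\delta_A}{\mu}\log\frac1\varepsilon)$ rounds, where $\delta_A$ is the averaged Hessian dissimilarity of Khaled and Jin (2023). Acceleration replaces the ratio by its square root (Kovalev et al., 2022; Jiang et al., 2024b), which matches the lower bound of Arjevani and Shamir (2015).

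These guarantees charge as much for disagreement in one direction as for disagreement in all directions. Yet heterogeneity can have low rank. In least squares, for example, suppose the classes share a covariance and the clients differ only in their class proportions. Then the population Hessians differ only on the span of the class means.

For quadratics, conjugate gradients remove $k$ outlying eigenvalues in $k$ additional iterations (Axelsson and Lindskog, 1986). The proof uses polynomials in a fixed Hessian and fails when the Hessian varies. Preconditioning does not repair this, because enlarging the metric in a direction also weakens strong convexity there. We ask whether the additive behavior holds for general convex functions, and we prove that it does.

**Contributions.**

- We propose FedCut, an accelerated method whose momentum point is the centroid of a Gaussian restricted by cutting planes. Enlarging the regularizer then costs only its log-determinant.
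- We show that a suitable regularizer can be learned during the run. With DANE steps, FedCut needs $\tilde O(1+k^\star)$ rounds to halve the error (Theorem 1). Its round bound is never worse than the accelerated one, and its local gradient count is within a logarithmic factor of the fast gradient method.
- We give a deterministic first-order variant that adapts to the spectrum of an unknown smoothness matrix (Theorem 3). It yields the rate $\kappa^{1/3}$ for linear models without any similarity assumption (Corollary 4).
- We prove corresponding lower bounds for randomized methods with unrestricted messages (Theorem 5).

**Related work.** Recent work on Hessian similarity treats capped participation (Wang, 2026) and SCAFFOLD (Tovmasyan et al., 2026), and measures similarity by a scalar. DiSCO (Zhang and Xiao, 2015) runs conjugate gradients inside Newton's method and requires self-concordance. Spectrum-dependent rates beyond quadratics are known for Lipschitz Hessians (Liu et al., 2023) and for non-interacting components (Kelner et al., 2022). When $k$ difficult variables are known in advance, nesting a fast gradient method inside a cutting-plane method costs the product of the two complexities (Gladin et al., 2021). We obtain their sum.

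The closest idea is due to Karmarkar et al. (2025). They solve bilinear games with few matrix-vector products by treating the problem as smooth until a step proves otherwise. Their method learns part of a fixed matrix, whereas our Hessians vary and only an upper bound on them is fixed.

Our metric update is a space dilation in the sense of Shor (1985), and its potential is related to that of Byrd and Nocedal (1989). Kunstner et al. (2023) also learn preconditioners from failed steps. Centroid cuts go back to Levin (1965) and Newman (1965). Other methods that combine cuts with dimension-free guarantees include Lan (2015), Bubeck and Lee (2016), Rodomanov and Nesterov (2023), and Loginov et al. (2026). To our knowledge, none of these gives the additive bound.

## 2 Problem formulation and background

We minimize
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,$$
where each $f_i$ is convex and differentiable. We assume that $f$ is $\mu$-strongly convex with $\mu\ge0$ and has a minimizer $x^\star$ with value $f^\star$.

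**Goal.** We want $f(x)-f^\star\le\varepsilon$ after few rounds. In one round, the server exchanges $O(1)$ vectors and scalars with each client. The method receives $\mu$, a point $x^0$, and a bound $G_0\ge f(x^0)-f^\star$ with $G_0>\varepsilon$. If $\mu=0$, it also receives $R_0\ge\|x^0-x^\star\|$.

**Notation.** We write $\operatorname{avg}_i=\frac1n\sum_i$, $h_i=f_i-f$, $\|v\|_M^2=v^\top Mv$, and $\ln_+t=\max\{0,\ln t\}$. All constants in $O(\cdot)$ are absolute.

**Regularized drift correction.** Given a point $y$ and a matrix $M\succ0$, client $i$ works on
$$F_i(x)=f_i(x)-\langle\nabla h_i(y),x\rangle+\tfrac12\|x-y\|_M^2 .$$
DANE corresponds to $M=\lambda I$.

**Centers.** A *center* of a probability density is a point $c$ such that every closed halfspace containing $c$ has probability at least $1/3$. The centroid of a log-concave density is a center (Fact A.1).

## 3 FedCut with regularized drift correction

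**Method.** FedCut calls a routine $\mathrm{Step}(y,M)$ that either accepts or rejects. If it accepts, it returns $(x^+,g)$ such that
$$f(w)\ge f(x^+)+\langle g,w-y\rangle+\tfrac14\|g\|_{M^{-1}}^2\qquad\text{for all }w. \tag{1}$$
If it rejects, it can supply a vector $u$ with $\|u\|_{M^{-1}}=1$ in $O(q)$ further rounds. The integer $q\ge1$ depends on the routine.

> **Algorithm 1: $\mathrm{Attempt}(x,z,R,G,D)$**
>
> Set $\lambda=GD^2/R^2$, $M=\lambda I$, $Q=\mathbb R^d$, and $\gamma=\mathcal N\big(z,\frac{R^2}{16D}I\big)$. Repeat $27D$ times:
>
> 1. Let $c$ be a center of $\gamma$ conditioned on $Q$. Set $y=x+(c-x)/D$ and call $\mathrm{Step}(y,M)$.
> 2. *(Dilation.)* If the step rejects and $\lfloor D/q\rfloor$ dilations have already been made, abort. On any other rejection, set $M\leftarrow M+uu^\top$.
> 3. *(Descent.)* If it accepts and $f(x^+)\le f(x)-\frac G{4D}$, set $x\leftarrow x^+$.
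> 4. *(Cut.)* If it accepts without this decrease, set $Q\leftarrow Q\cap\{w:\langle g,w-c\rangle\le0\}$.

An *epoch* runs attempts with $D=1,2,4,\dots$ until one does not abort. FedCut starts from $x=x^0$ and runs $S=\lceil\log_2(G_0/\varepsilon)\rceil$ epochs, with $G=G_s=2^{-s}G_0$ for $s=0,\dots,S-1$. If $\mu>0$, it takes $z$ to be the iterate at the start of the epoch and $R^2=2G/\mu$. If $\mu=0$, it takes $z=x^0$ and $R=R_0$.

Finding $c$ requires no communication. It is a problem in the span of at most $27D$ cut normals, and sampling solves it with high probability in polynomial time (Lovász and Vempala, 2007).

> **Algorithm 2: the DANE step**, with $q=\lceil\log_4(40d)\rceil$
>
> 1. Each client finds $x_i$ with $\|\nabla F_i(x_i)\|_{M^{-1}}\le\frac14\|x_i-y\|_M$.
> 2. Set $x^+=\operatorname{avg}_ix_i$, $g=\operatorname{avg}_i\nabla f_i(x_i)$, and $e_i=\nabla h_i(x^+)-\nabla h_i(y)$.
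> 3. Accept if $\operatorname{avg}_i\|e_i\|_{M^{-1}}^2\le\frac1{16}\operatorname{avg}_i\|x_i-y\|_M^2$.
> 4. Otherwise reject. To produce $u$, let $K_i=\int_0^1\nabla^2h_i(y+t(x^+-y))\,dt$. Draw $v\sim\mathcal N(0,M^{-1})$ and apply $v\leftarrow M^{-1}\operatorname{avg}_iK_iM^{-1}K_iv$ a total of $q$ times.
> 5. With probability $1/2$, return $u=Mv/\|v\|_M$. Otherwise draw $i$ with probability proportional to $\|K_iv\|_{M^{-1}}^2$ and return $u=K_iv/\|K_iv\|_{M^{-1}}$.

Lines 1–3 take three rounds. For line 4, let $H_i$ be the mean of $\nabla^2f_i$ on the same segment. Then $w_i:=K_iv=H_iv-\operatorname{avg}_jH_jv$. Since $\operatorname{avg}_iw_i=0$, we have $\operatorname{avg}_iK_iM^{-1}w_i=\operatorname{avg}_iH_iM^{-1}w_i$. Each iteration therefore takes two rounds and only local products with $H_i$. Clients maintain $M$ from the broadcast vectors $u$.

**Communication reduction.** We measure dissimilarity by a matrix.

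**Definition 1 ($\Delta$-AHD).** Let $\Delta\succ0$. The functions $\{f_i\}$ have averaged Hessian dissimilarity $\Delta$ if, for all $x,y$,
$$\operatorname{avg}_i\|\nabla h_i(x)-\nabla h_i(y)\|_{\Delta^{-1}}^2\le\|x-y\|_\Delta^2 .$$

The usual $\delta_A$-AHD is the case $\Delta=\delta_AI$. The condition holds whenever $-\Delta\preceq\nabla^2h_i(x)\preceq\Delta$ for all $i$ and $x$. If $\Delta$ has eigenvalues $\delta_1\ge\dots\ge\delta_d$, define
$$\mathcal C(\nu)=\inf_{t>0}\Big\{1+\sqrt{t/\nu}+q\sum_{j=1}^d\ln_+\frac{\delta_j}t\Big\}. \tag{2}$$
Eigenvalues below the threshold $t$ are paid for at the accelerated rate. Each eigenvalue above it adds only a logarithmic term.

### 3.1 Theory

The proofs are in Appendix B.

**Theorem 1.** *Let each $f_i$ be convex and twice continuously differentiable, and let $\{f_i\}$ have $\Delta$-AHD. FedCut with Algorithm 2 returns $x$ with $f(x)-f^\star\le\varepsilon$. Its expected number of rounds is*
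$$O\big(\mathcal C(\mu)\,S\big)\quad\text{if }\mu>0,\qquad\quad O\Big(\sum_{s<S}\mathcal C(G_s/R_0^2)\Big)\quad\text{if }\mu=0. \tag{3}$$
*If $\mu>0$ and each $f_i$ is $L$-smooth, each client needs $O(S\sqrt{L/\mu}\,\log(2L/\mu))$ gradient evaluations in total, and $O(1)$ products with $H_i$ per round.*

The method does not use $\Delta$, so (3) holds for every admissible $\Delta$ simultaneously.

**Corollary 2.** *The quantity $\mathcal C$ satisfies the following bounds.*

*(a) Let $\mu>0$, and let $k^\star$ be the largest $k$ with $\delta_k\ge\mu k^2$, or $0$ if there is none. Then $\mathcal C(\mu)\le k^\star+2+qk^\star\ln_+(\delta_1/\mu)$.*

*(b) Suppose $\delta_A$-AHD holds. Suppose also that, for some $0<\delta\le\delta_A$ and some $k$-dimensional subspace $V$,*
$$\operatorname{avg}_i\operatorname{dist}^2\big(\nabla h_i(x)-\nabla h_i(y),V\big)\le\delta^2\|x-y\|^2\qquad\text{for all }x,y.$$
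*Then there is an admissible $\Delta$ with $\mathcal C(\nu)=O\big(1+\sqrt{\delta/\nu}+qk\ln(\delta_A/\delta)\big)$.*

*(c) If $(\sum_j\delta_j^p)^{1/p}\le\bar\delta$ for some $p\ge1$, then $\mathcal C(\nu)\le1+2q^{1/(2p+1)}(\bar\delta/\nu)^{p/(2p+1)}$.*

Part (b) with $k=0$ and $\delta=\delta_A$ recovers the known accelerated rate with no additional logarithm. Part (c) lowers the exponent $1/2$ to $2/5$ under a Frobenius bound on $\Delta$, and to $1/3$ under a trace bound.

## 4 FedCut-GD: a first-order variant

The same framework applies to dissimilar clients if $f$ itself has few directions of high curvature. We call $f$ *$\Delta$-smooth* if $f(w)\le f(x)+\langle\nabla f(x),w-x\rangle+\frac12\|w-x\|_\Delta^2$ for all $x,w$.

> **Algorithm 3: the gradient step**, with $q=1$
>
> Set $g=\nabla f(y)$ and $x^+=y-M^{-1}g$. Accept if $f(x^+)\le f(y)-\frac14\|g\|_{M^{-1}}^2$. Otherwise reject, with $u=e/\|e\|_{M^{-1}}$ for $e=\nabla f(x^+)-g$.

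**Theorem 3.** *Let $f$ be convex and $\Delta$-smooth. FedCut with Algorithm 3 and exact centroids is deterministic and returns $x$ with $f(x)-f^\star\le\varepsilon$. Its number of rounds, and of evaluations of $(f,\nabla f)$, is bounded by (3) with $q=1$.*

Now consider linear models,
$$f_i(x)=\frac1{m_i}\sum_{j=1}^{m_i}\ell_{ij}(\langle a_{ij},x\rangle)+\frac\mu2\|x\|^2, \tag{4}$$
where $\|a_{ij}\|\le1$ and each $\ell_{ij}$ is convex with a $\tau$-Lipschitz derivative.

**Corollary 4.** *On (4), FedCut-GD needs $O\big((1+(\tau/\mu)^{1/3})S\big)$ rounds if $\mu>0$. If $\mu=0$ and $G_0=\tau R_0^2/2$, it needs $O\big((\tau R_0^2/\varepsilon)^{1/3}\big)$ rounds.*

These bounds do not depend on the dimension, the number of clients or examples, or the partition.

## 5 Lower bounds

We consider randomized methods with two clients. In each round, each client makes up to $T$ adaptive queries to its own function. It receives values, gradients and Hessians at these points and on the segments between them. All information is then shared, with no limit on message size. The queries and the output have norm at most $\beta R$, where $\beta\ge1$.

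**Theorem 5.** *There is an absolute constant $C$ with the following property. Fix $R>0$, $r\ge1$, and $d\ge C\beta^2r^3\log(2Tr)$. Consider either of two classes:*

*(a) convex $C^2$ functions with $\Delta$-AHD, where $\Delta$ has prescribed eigenvalues $\delta_1\ge\dots\ge\delta_d>0$; put $b=\delta_{2r}$;*

*(b) linear models (4); put $b=\tau/(r+1)$.*

*Let $0\le\mu\le b/(288r^2)$. For every $r$-round method, the class contains a $\mu$-strongly convex instance with $\|x^\star\|\le R$ on which, with probability at least $0.9$, the output satisfies*
$$f(\hat x)-f^\star\ge\max\Big\{\frac{bR^2}{576r^2},\ \frac{f(0)-f^\star}{24}\Big\}.$$

The construction is the alternating chain of Arjevani and Shamir (2015) with the flat links of Woodworth and Srebro (2016). We only add the observation that it uses $2r$ eigenvalues.

**Discussion.** Taking $r=\lfloor k^\star/17\rfloor$ in (a) shows that $\Omega(k^\star)$ rounds are needed for a constant-factor reduction of the error, in sufficiently high dimension. This matches Corollary 2(a) up to logarithms for every spectrum. Part (b) matches the dependence of Corollary 4 on $\tau/\mu$ and on $\tau R_0^2/\varepsilon$ up to constants.

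## 6 Conclusion

For general convex objectives, each direction of strong disagreement costs only a polylogarithmic number of rounds per halving of the error, and these directions need not be known. Our guarantees require convexity, full participation, exact local derivatives, and one matrix $\Delta$ that is valid at all points. Logarithmic gaps remain, and the lower bounds do not address the factor $\log(1/\varepsilon)$. We have not optimized constants or run experiments.

# Appendix

## A Technical preliminaries

We use four published facts.

**Fact A.1** (Grünbaum's inequality; Lovász and Vempala, 2007). Under a log-concave density, every halfspace containing the centroid has probability at least $1/e$.

**Fact A.2** (Šidák, 1967). If $X_1,\dots,X_J$ are centered and jointly Gaussian, then $\Pr(|X_j|\le t_j\ \forall j)\ge\prod_j\Pr(|X_j|\le t_j)$.

**Fact A.3** (Nesterov, 2018, Theorem 2.1.5). If $f$ is convex and $\Delta$-smooth, then $\|\nabla f(x)-\nabla f(y)\|_{\Delta^{-1}}^2\le\langle\nabla f(x)-\nabla f(y),x-y\rangle$.

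**Fact A.4** (Kim and Fessler, 2021; Nesterov et al., 2021). Let $F$ be convex and $L'$-smooth in a Euclidean norm, with minimizer $x_F$. Starting from $y$, one can use $K$ gradients to find $x$ with $\|\nabla F(x)\|_*=O(L'\|y-x_F\|/K^2)$.

## B Proofs of main results

### B.1 A completed attempt halves the error

**Lemma 6.** *Suppose that $f(x)-f^\star\le G$ at the start of an attempt, that $\|z-x^\star\|\le R$, and that accepted steps satisfy (1). If the attempt does not abort, it ends with $f(x)-f^\star\le G/2$.*

*Proof.* Assume the contrary. Since $f(x)$ never increases, $f(x)-f^\star>G/2$ throughout, so there are fewer than $2D$ descents. Let $N\le D$ be the number of dilations and $J$ the number of cuts. There are $27D$ iterations, so $J>24D$. We obtain a contradiction by bounding $\gamma(Q)$ from both sides.

*Every cut leaves a margin around $x^\star$.* Put $\alpha=1/D$. Average (1) at $w=x$ and $w=x^\star$ with weights $1-\alpha$ and $\alpha$. Since $(1-\alpha)x+\alpha x^\star-y=\alpha(x^\star-c)$, this gives
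$$\alpha\langle g,c-x^\star\rangle\ge f(x^+)-f(x)+\alpha(f(x)-f^\star)+\tfrac14\|g\|_{M^{-1}}^2 .$$
At a cut we have $f(x^+)-f(x)>-\alpha G/4$, so the right side exceeds $\frac14(\alpha G+\|g\|_{M^{-1}}^2)$. Hence $g\ne0$, and by the AM–GM inequality,
$$\langle g,c-x^\star\rangle\ge2\sigma\|g\|_{M^{-1}},\qquad\text{where }\sigma^2:=GD/16. \tag{5}$$

*Upper bound.* Each cut removes at least a third of the remaining measure. The final set therefore satisfies $\gamma(Q)\le(2/3)^J$.

*Lower bound.* Let $g_j$ and $M_j$ be the values at the $j$-th cut, and define the symmetric set
$$W=\{v:\ |\langle g_j,v\rangle|\le2\sigma\|g_j\|_{M_j^{-1}}\ \text{ for all }j\le J\}.$$
By (5), $x^\star+W\subseteq Q$. The covariance of $\gamma$ equals $(\sigma^2/\lambda)I$. Let $\gamma_0$ be the centered Gaussian with this covariance. Pairing $v$ with $-v$ and using $\cosh\ge1$ gives
$$\gamma(x^\star+W)\ge\exp\Big(-\frac{\lambda\|x^\star-z\|^2}{2\sigma^2}\Big)\gamma_0(W)\ge e^{-8D}\gamma_0(W).$$

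Let $\bar M$ be the final matrix, and let $\bar\gamma=\mathcal N(0,\sigma^2\bar M^{-1})$. Each dilation doubles the determinant, so $\det(\bar M/\lambda)=2^N$. Since $\bar M\succeq\lambda I$, the density of $\gamma_0$ is everywhere at least $2^{-N/2}$ times that of $\bar\gamma$.

Since $\bar M\succeq M_j$, the variable $\langle g_j,v\rangle$ has standard deviation at most $\sigma\|g_j\|_{M_j^{-1}}$ under $\bar\gamma$. Each constraint defining $W$ thus holds with probability at least $0.95$. Fact A.2 gives $\bar\gamma(W)\ge0.95^J$.

Combining the two bounds,
$$(2/3)^J\ge e^{-8D}\,2^{-N/2}\,0.95^J .$$
Therefore $J\le(8+\frac12\ln2)D/\ln1.425<24D$, a contradiction. ∎

### B.2 Accepted steps

**Lemma 7.** *Accepted steps of Algorithms 2 and 3 satisfy (1).*

*Proof.* For Algorithm 3, combine the acceptance test with the tangent inequality at $y$.

For Algorithm 2, write $p_i=x_i-y$, $\rho_i=\nabla F_i(x_i)$, and $s^2=\operatorname{avg}_i\|p_i\|_M^2$. Convexity at $x_i$ and then at $x^+$ gives
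$$f_i(w)\ge f_i(x^+)+\langle\nabla f_i(x^+),x_i-x^+\rangle+\langle\nabla f_i(x_i),w-y-p_i\rangle .$$
We also have
$$\operatorname{avg}_i\langle\nabla f_i(x^+),x_i-x^+\rangle=\operatorname{avg}_i\langle\nabla h_i(x^+),p_i\rangle,\qquad\nabla f_i(x_i)=\rho_i+\nabla h_i(y)-Mp_i .$$
Averaging over $i$ therefore yields
$$f(w)\ge f(x^+)+\langle g,w-y\rangle+s^2+\operatorname{avg}_i\langle e_i-\rho_i,p_i\rangle .$$
By Cauchy–Schwarz and lines 1 and 3, the last term is at least $-s^2/2$. Moreover, $g=\operatorname{avg}_i(\rho_i-Mp_i)$, so $\|g\|_{M^{-1}}\le5s/4$. Hence $s^2/2\ge\frac14\|g\|_{M^{-1}}^2$. ∎

### B.3 The number of dilations

Fix an attempt. Let $E$ be the positive semidefinite part of $32\Delta-\lambda I$, and define
$$\Phi(M)=\ln\det(M+E)-\ln\det M .$$
Then $\Phi\ge0$, and its initial value is $\Phi_0=\sum_j\ln_+(32\delta_j/\lambda)$.

**Lemma 8.** *Under the assumptions of Theorem 1 or Theorem 3, given the history up to a rejection, the update $M\leftarrow M+uu^\top$ decreases $\Phi$ by at least $1/512$ in expectation.*

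*Proof.* Change variables linearly so that the current $M$ is the identity, transforming $\Delta$, $E$ and $K_i$ by congruence. This preserves $\Phi$, the step routines, and both assumptions on $\Delta$.

Put $B=I+E$. In the original variables, $M+E\succeq\lambda I+E\succeq32\Delta$. Thus $B\succeq I$ and $B\succeq32\Delta$. Now $u$ is a unit vector, and the determinant lemma shows that $\Phi$ changes by
$$\ln\frac{1+u^\top B^{-1}u}2\le0. \tag{6}$$

*Gradient step.* Here $x^+=y-g$. Convexity gives
$$f(x^+)\le f(y)-\langle\nabla f(x^+),g\rangle=f(y)-\|g\|^2-\langle e,g\rangle .$$
Rejection thus implies $-\langle e,g\rangle>\frac34\|g\|^2$, so $\|e\|>\frac34\|g\|$. By Fact A.3,
$$\|e\|_{\Delta^{-1}}^2\le\|e\|\|g\|\le\tfrac43\|e\|^2 .$$
Hence $u^\top B^{-1}u\le1/24$, and (6) is below $-1/2$.

*DANE step.* Equip $(\mathbb R^d)^n$ with the inner product $\operatorname{avg}_i\langle\cdot,\cdot\rangle$. Define $\mathcal Kv=(K_iv)_i$, and let $\theta$ be the operator norm of $\mathcal K$. We have $e_i=K_i(x^+-y)$ and $\|x^+-y\|^2\le\operatorname{avg}_i\|x_i-y\|^2$. Rejection therefore implies $\theta>1/4$.

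Letting the two points in Definition 1 approach each other gives $\operatorname{avg}_i\|\nabla^2h_i(x)v\|_{\Delta^{-1}}^2\le\|v\|_\Delta^2$ for all $x$ and $v$. By Jensen's inequality,
$$\operatorname{avg}_i\|K_iv\|_{\Delta^{-1}}^2\le\|v\|_\Delta^2 . \tag{7}$$

Let $\Pi$ project onto the eigenspaces of $B$ with eigenvalue above $2$, and let $\Pi'=I-\Pi$. Both act componentwise on $(\mathbb R^d)^n$. On the range of $\Pi'$ we have $\|v\|_\Delta^2\le\|v\|^2/16$. By (7), unit vectors $v$ and $w$ thus satisfy $\langle\Pi'w,\mathcal K\Pi'v\rangle\le1/16<\theta/4$. Consequently,
$$\langle w,\mathcal Kv\rangle=\langle w,\mathcal K\Pi v\rangle+\langle\Pi w,\mathcal K\Pi'v\rangle+\langle\Pi'w,\mathcal K\Pi'v\rangle\le\theta\big(\|\Pi v\|+\|\Pi w\|+\tfrac14\big). \tag{8}$$

Line 4 computes $(\mathcal K^*\mathcal K)^q\xi$ for a standard Gaussian $\xi$. Let $\xi_1$ be the coordinate of $\xi$ along a top eigenvector. With probability at least $1/2$, both $\xi_1^2\ge0.1$ and $\|\xi\|^2\le4d$ hold.

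On this event, consider the squared norm of the output in the eigenspaces with eigenvalue below $\theta^2/2$. It is at most $4^{-q}\cdot40d\le1$ times the squared top coordinate of the output. The normalized output $v$ therefore satisfies $\|\mathcal Kv\|\ge\theta/2$.

Apply (8) with $w=\mathcal Kv/\|\mathcal Kv\|$ to get $\|\Pi v\|+\|\Pi w\|\ge1/4$. The sampling rule in line 5 then gives
$$\mathbb E\big[\|\Pi u\|^2\mid v\big]=\tfrac12\big(\|\Pi v\|^2+\|\Pi w\|^2\big)\ge\tfrac1{64}.$$
Hence $\mathbb E\|\Pi u\|^2\ge1/128$. Finally, $u^\top B^{-1}u\le1-\frac12\|\Pi u\|^2$, so (6) is at most $-\frac14\|\Pi u\|^2$. ∎

### B.4 Proof of Theorems 1 and 3

*Accuracy.* We use induction on the epochs. If $f(x)-f^\star\le G$ at the start of an epoch, then $\|z-x^\star\|\le R$, either by strong convexity or by the definition of $R_0$. Aborted attempts do not increase $f(x)$. By Lemmas 6 and 7, the epoch ends with error at most $G/2$.

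*Rounds.* Fix an epoch and put $\nu=G/R^2$, so that $\lambda=\nu D^2$. An attempt has at most $27D$ iterations and $D/q$ dilations, so it takes $O(D)$ rounds.

For the analysis, let the rejection that causes an abort also update $M$. By Lemma 8, $\Phi$ plus $1/512$ times the number of rejections is a supermartingale. The expected number of rejections is thus at most $512\Phi_0$. An abort requires more than $D/q$ rejections, so it has probability at most $512q\Phi_0/D$.

Fix $t>0$ and put
$$D_t=\max\Big\{1,\ \sqrt{32t/\nu},\ 2048\,q\sum_j\ln_+\frac{\delta_j}t\Big\}.$$
If $D\ge D_t$, then $\lambda\ge32t$, and the attempt aborts with probability at most $1/4$ given the past. Since $D$ doubles after each abort, the expected cost of the epoch is
$$O(D_t)\sum_{l\ge0}2^l4^{-l}=O(D_t).$$
Taking the infimum over $t$ gives $O(\mathcal C(\nu))$. We have $\nu=\mu/2$ if $\mu>0$, and $\nu=G_s/R_0^2$ otherwise. This proves (3). For Algorithm 3 nothing is random, so the bound holds surely.

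*Local work.* In the norm $\|\cdot\|_M$, the function $F_i$ is $1$-strongly convex and $(1+L/\lambda)$-smooth. Let $x_F$ be its minimizer. By Fact A.4, $O(\sqrt{1+L/\lambda})$ gradients give
$$\|\nabla F_i(x_i)\|_{M^{-1}}\le\tfrac15\|y-x_F\|_M .$$
Strong convexity then gives $\|x_i-y\|_M\ge\frac45\|y-x_F\|_M$, so the condition in line 1 holds. An attempt therefore costs $O(D+\sqrt{L/\nu})$ gradients per client.

The variance is at most the second moment, so $\operatorname{avg}_i\|e_i\|^2\le L^2\|x^+-y\|^2$. Hence no step rejects once $\lambda\ge4L$. With $\nu=\mu/2$, an epoch has $O(\log(2L/\mu))$ attempts, each with $D=O(\sqrt{L/\mu})$. ∎

### B.5 Proofs of the corollaries

*Corollary 2(a).* Take $t=\mu(k^\star+1)^2$ in (2). Only the first $k^\star$ eigenvalues can exceed $t$.

*Corollary 2(b).* Let $\Delta$ equal $2\delta_A^2/\delta$ on $V$ and $2\delta$ on $V^\perp$. The components in $V$ and in $V^\perp$ each contribute at most $\frac\delta2\|x-y\|^2$ to the left side of Definition 1. So $\Delta$ is admissible. Now take $t=2\delta$.

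*Corollary 2(c).* Since $\ln_+s\le s^p$, the last term of (2) is at most $q(\bar\delta/t)^p$. Choose $t$ so that this equals $\sqrt{t/\nu}$.

*Corollary 4.* Let $\Sigma=\tau\operatorname{avg}_i\frac1{m_i}\sum_ja_{ij}a_{ij}^\top$, so that $\operatorname{tr}\Sigma\le\tau$. For every positive $t\ge\mu$, the function $f$ is $(\Sigma+tI)$-smooth. For this matrix,
$$\mathcal C(\nu)\le1+\sqrt{t/\nu}+\ln\det(I+\Sigma/t)\le1+\sqrt{t/\nu}+\tau/t .$$
Take $t=\mu+\nu^{1/3}\tau^{2/3}$. Each epoch then costs $O(1+(\tau/\nu)^{1/3})$ rounds. For $\mu=0$ these costs form a geometric series. ∎

### B.6 Proof of Theorem 5

Both classes are invariant under $f_i(x)\mapsto s^2f_i(x/s)$, so we may assume $R^2=18r^3$. Put $a=b/4$.

*The instance.* Choose an even convex $C^2$ function $\psi$ that vanishes on $[-\frac14,\frac14]$, with $\psi''\le1$ everywhere and $\psi''(s)=1$ for $|s|\ge\frac12$. Let $v_1,\dots,v_{2r}$ be uniformly random orthonormal vectors, and put $v_{2r+1}=0$. With $w_j(x)=\langle v_j-v_{j+1},x\rangle$ for $1\le j\le2r$, define
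$$f_1(x)=2a\Big[\sum_{j\text{ even}}\psi(w_j(x))-\langle v_1,x\rangle\Big]+\frac\mu2\|x\|^2,\qquad f_2(x)=2a\sum_{j\text{ odd}}\psi(w_j(x))+\frac\mu2\|x\|^2 .$$
We call the term $\psi(w_j)$ *link* $j$.

Let $P$ project onto the span of the $v_j$. The links of each client have orthogonal directions, so $0\preceq\nabla^2f_i-\mu I\preceq4aP$. Hence $-bP\preceq\nabla^2h_i\preceq bP$. The instance lies in class (a) when the $v_j$ are the leading eigenvectors of $\Delta$.

For class (b), give each client $r+1$ examples. Link $j$ has feature $(v_j-v_{j+1})/\sqrt2$ and loss $\frac\tau2\psi(\sqrt2s)$. The extra example is $v_1$, with a linear loss for client 1 and the zero loss for client 2.

*Each round reveals at most one vector.* Consider a modified run in which links $j\ge t$ are deleted during round $t$. By induction, the information shared before round $t$ depends only on $v_1,\dots,v_{t-1}$ and the method's randomness. Three consequences follow.

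- The owner of link $t$ makes round-$t$ queries that depend on no further $v_j$. Its deleted links involve only vectors with $j\ge t$.
- The other client's queries may also depend on $v_t$. Its deleted links involve only vectors with $j>t$.
- The output depends on no $v_j$ with $j>r$.

In each case, given the revealed vectors, a hidden $v_j$ is uniform on the unit sphere of a subspace of dimension at least $d-2r$. For each such point $x$ and hidden vector $v_j$,
$$\Pr\big(|\langle v_j,x\rangle|>\tfrac18\big)\le2\exp\Big(-\frac{d-2r}{128\beta^2R^2}\Big).$$
There are at most $2r(2Tr+1)$ pairs. For large $C$, none of these events occurs with probability at least $0.9$.

In that case every deleted link has $|w_j|\le1/4$ at its owner's queries, and hence on the segments between them. The modified run then coincides with the true run, and $|w_j(\hat x)|\le1/4$ for all $j>r$. By averaging, some fixed choice of the $v_j$ has this property with probability at least $0.9$.

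*The remaining error.* Since $\sum_jw_j(x)=\langle v_1,x\rangle$, we have $f=\varphi+\frac\mu2\|\cdot\|^2$, where
$$\varphi=a\sum_{j=1}^{2r}\big(\psi(w_j)-w_j\big).$$
The function $\psi(s)-s$ attains its minimum at some $s_0\in(0,\frac32]$, with value in $[-\frac32,-\frac12]$. Thus $x^\circ=s_0\sum_j(2r+1-j)v_j$ minimizes $\varphi$, and $\|x^\circ\|^2\le18r^3=R^2$. Adding the regularizer does not increase the norm of the minimizer, so $f$ has a minimizer with $\|x^\star\|\le R$.

Each of the last $r$ terms of $\varphi(\hat x)$ exceeds its minimum by at least $a/4$. Using $\mu\le a/(72r^2)$,
$$f(\hat x)-f^\star\ge\varphi(\hat x)-\varphi(x^\circ)-\frac\mu2R^2\ge\frac{ar}4-9\mu r^3\ge\frac{ar}8=\frac{bR^2}{576r^2}.$$
Finally, $f(0)-f^\star\le\varphi(0)-\varphi(x^\circ)\le3ar$, which gives the second bound. ∎
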